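# Sharp Separation Thresholds for Optimal Fuzzy Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far a globally optimal fuzzy $k$-means partition can lie from a hard partition with separation index at least $\alpha$, in the worst case over inner product spaces of every dimension. The exponent $\omega>1$ is fixed, the cluster sizes are prescribed, and $\alpha^2/k^{\omega-1}$ is assumed large. There is a critical value $\Gamma$, of order $k^{\omega-1}$ times the ratio of the largest to the smallest cluster size. When $\alpha^2$ exceeds $\Gamma$ by a fixed factor, the optimum is unique up to labeling, and we find its worst-case membership error with the exact leading constant. When $\alpha^2$ falls short of $\Gamma$ by a fixed factor, the error can be nearly $1/2$ or more. The estimates are uniform in the number and sizes of the clusters.

## 1. Introduction

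In reference [1], Dunn proved that the membership functions minimizing the fuzzy squared error criterion of [2] approach characteristic functions as the clusters move apart. For $n$ points in $k$ clusters with separation index $\alpha$, his Theorems 5 and 6 say that if $\alpha^2>2nk^\omega$, the membership error is at most

$$(k-1)\,(2n/\alpha^2)^{1/\omega}. \tag{1}$$

Later work explains parts of this picture. For hard $k$-means, Kłopotek and Kłopotek [3] give conditions under which separated clusters are globally optimal. Li and Cao [4] show, in a two-ball model, that the separation needed grows like the square root of the imbalance. For the fuzzy criterion, Blömer, Brauer and Bujna [5] show that the fuzzy and hard costs differ by a factor of at most $k^{\omega-1}$. Xie and Beni [6] relate a validity function to Dunn's index and state a condition for uniqueness. The attraction of centers toward large clusters is documented in [7] and [8]. We know of no earlier determination of the true threshold or the true error in Dunn's theorem.

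In this paper we find both, for fixed $\omega>1$ and large $\alpha^2/k^{\omega-1}$ (Theorem 7). The threshold for $\alpha^2$ is of order $k^{\omega-1}n_{\max}/n_{\min}$, in place of $nk^\omega$. Once the threshold is exceeded by a fixed factor, the worst-case error is asymptotic to

$$(k-1)(\lambda/\alpha)^{2/(\omega-1)}$$

with an explicit $\lambda$. For $\omega<3$, $\lambda$ is asymptotically $1-1/n_{\max}$. For $\omega>3$ it can be unbounded, because large clusters pull the center of a small cluster far outside it. For example, with $\omega=2$ and equal sizes the error is at most $(1+o(1))(k-1)/\alpha^2$ whatever the value of $n$, whereas (1) gives $(k-1)\sqrt{2n}/\alpha$.

Theorem 1 gives a simpler bound which improves (1) for all $\omega>1$ with no largeness assumption. All results concern global minima, and the examples showing sharpness use spaces of unrestricted dimension.

## 2. The Separation Index and Its Critical Value

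Let $X$ consist of $n$ points in a real inner product space. Let $P=\{X_1,\dots,X_k\}$ be a partition of $X$ with $k\ge2$ and sizes $n_1\le\dots\le n_k$, where $n_k\ge2$. The separation index of $P$ is the least distance between two clusters divided by the greatest cluster diameter. We assume that it is at least $\alpha$, and rescale so that

$$\operatorname{diam}X_q\le1,\qquad \operatorname{dist}(X_p,X_q)\ge\alpha\quad(p\ne q). \tag{2}$$

We allow repeated points. In the examples below, coincident points may be moved slightly apart without affecting the conclusions.

Fix $\omega>1$ and write

$$s=\omega-1,\qquad \beta=\omega/s,\qquad \sigma=\max(1,s).$$

A pair $(u,v)$ is *optimal* if it minimizes

$$J_\omega(u,v)=\sum_{i=1}^k\sum_{x\in X}u_i(x)^\omega\|x-v_i\|^2$$

over all centers $v_i$ and all memberships $u_i(x)\ge0$ with $\sum_iu_i(x)=1$. Since $X$ has at least $k$ distinct points, no $u_i$ vanishes identically at a minimum. The *error* of $u$ is

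$$\min_\pi\ \max_q\ \max_{x\in X_q}\big(1-u_{\pi(q)}(x)\big),$$

where $\pi$ ranges over permutations. This is the uniform distance from $u$ to the characteristic functions of $P$ under the best labeling. For given sizes, let $E(\alpha)$ be the supremum of the error over all spaces, all data satisfying (2), and all optimal pairs. It is nonincreasing in $\alpha$.

We use the standard elimination of the memberships [9, 10]. For any tuple $v$ of centers, put $D_i(x)=\|x-v_i\|^2$ and

$$\phi(x)=\phi(x;v)=\min_u\sum_iu_i^\omega D_i(x)=\Big(\sum_iD_i(x)^{-1/s}\Big)^{-s},$$

with $\phi(x)=0$ if $x$ is a center. The minimizing memberships satisfy

$$u_i(x)^sD_i(x)=\phi(x)\quad\text{for all }i. \tag{3}$$

Optimal centers minimize $F(v)=\sum_x\phi(x;v)$, and an optimal pair satisfies

$$\sum_xu_i(x)^\omega(x-v_i)=0. \tag{4}$$

Four elementary facts will be needed.

i) With $j$ centers, $j^{-s}\min_iD_i\le\phi\le\min_iD_i$ (cf. [5]).

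ii) Adding centers cannot increase $\phi$. Deleting centers, none located at $x$, whose memberships at $x$ total $\theta<1$ multiplies $\phi(x)$ by $(1-\theta)^{-s}$.

iii) $\sqrt\phi$ is 1-Lipschitz in $x$, being a minimum of the 1-Lipschitz functions $(\sum_iu_i^\omega\|x-v_i\|^2)^{1/2}$.

iv) For weights $a_x\ge0$ and any point $w$,
$$\sum_{x,y}a_xa_y\|x-y\|^2\le2\Big(\sum_xa_x\Big)\sum_xa_x\|x-w\|^2,$$
with equality at the weighted mean (cf. [1, Theorem 4]).

Let $c_q$ be the centroid of $X_q$, and put

$$W_q=\sum_{x\in X_q}\|x-c_q\|^2,\qquad \Phi_q=\sum_{x\in X_q}\phi(x),\qquad M_q=\max_{x\in X_q}\phi(x).$$

Then $W_q\le n_q/2$ by iv), and $\|x-c_q\|\le1-1/n_q$ on $X_q$. By iii),

$$M_q>4\ \Longrightarrow\ \phi\ge M_q/4\ \text{ on }X_q. \tag{5}$$

**Theorem 1.** If $\alpha^2>2nk^{\omega-1}$, then $E(\alpha)\le(k-1)(2n/\alpha^2)^{1/(\omega-1)}$.

*Proof.* At an optimum $F(v)\le\sum_qW_q\le n/2$, so $\phi\le n/2$ on $X$. By i), each point is within $(k^sn/2)^{1/2}<\alpha/2$ of a center. Choose for each $q$ a center $v_q$ at distance less than $\alpha/2$ from $X_q$. It is more than $\alpha/2$ from every other cluster, so the chosen centers are distinct. For $x\in X_q$ and $p\neq q$, (3) gives $u_p(x)\le(2n/\alpha^2)^{1/s}$. (Q.E.D.)

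A sharp result must weigh what is saved by giving one cluster several centers against what is lost by leaving another with none. The saving is governed by

$$G(j)=\tfrac12\,(1-j^{-\sigma}).$$

Note that $G(1)=0$, and that $\frac14\le G(j)\le(j-1)G(2)$ for $j\ge2$.

**Theorem 2.** Let $Y$ consist of $N$ points with diameter at most 1, and let $W$ be the sum of their squared distances from the centroid. For any $j$ centers, $\Psi=\sum_{x\in Y}\phi(x)$ satisfies

$$\Psi\ge W-NG(j).$$

Conversely, for all $N$ and $j$ there are such a $Y$ and $j$ centers, each within distance 1 of the centroid, with $\Psi\le W-NG(j)+\frac12$.

*Proof.* First let $s=1$, and put $U_i=\sum_{x\in Y}u_i(x)$. By (3), $\sum_xu_i(x)D_i(x)=\Psi$ for every $i$. In the identity

$$2NW=\sum_{i,l}\sum_{x,y}u_i(x)u_l(y)\|x-y\|^2,$$

the term with $i=l$ is at most $2U_i\Psi$ by iv), and a term with $i\ne l$ is at most $U_iU_l$. Hence

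$$2NW\le2N\Psi+N^2-\sum_iU_i^2\le 2N\Psi+N^2(1-1/j),$$

as claimed. The case $s<1$ follows because $u^\omega\ge u^2$.

For $s>1$, $j^s\phi$ is the power mean of the $D_i$ of order $-1/s$, which is at least their harmonic mean. The case $s=1$ therefore gives $\Psi\ge j^{1-s}\big(W-\frac N2(1-1/j)\big)$. Since $W\le N/2$,

$$W-\Psi\le\tfrac N2(1-j^{1-s})+\tfrac N2j^{1-s}(1-1/j)=NG(j).$$

For the converse with $s\ge1$, take the $N$ vertices of a regular simplex with unit edges, and put all centers at the centroid. Then $W=(N-1)/2$ and $W-\Psi=(N-1)G(j)$.

With $s<1$, put the centers at the $j$ vertices of a unit regular simplex, and distribute the points over these vertices as evenly as possible, in proportions $p_i$. Then $\Psi=0$ and $W=\frac N2(1-\sum p_i^2)\ge\frac N2(1-1/j-1/N)$. (Q.E.D.)

**Lemma 1.** Suppose that all but $j\ge1$ of the $k$ centers are at distance at least $R$ from $X_q$. Put $\xi=k(4/R^2)^{1/s}$. Then

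$$\Phi_q\ge(1-\sigma\xi)W_q-n_qG(j).$$

*Proof.* We may assume $\sigma\xi<1$. If $M_q>4$, then $\Phi_q\ge n_q\ge W_q$ by (5). Otherwise (3) shows that the distant centers have total membership at most $\xi$ at each point of $X_q$. Let $\Psi$ be the cost of $X_q$ under the other $j$ centers alone. By ii), $\Phi_q\ge(1-\xi)^s\Psi\ge(1-\sigma\xi)\Psi$. Now apply Theorem 2. (Q.E.D.)

We turn to the loss. An *allocation* is a vector $\mathbf j=(j_1,\dots,j_k)$ of nonnegative integers with $\sum j_q\le k$ and some $j_q\ge2$. Let $z_1,\dots,z_k$ be the vertices of a unit regular simplex. Define

$$L(\mathbf j)=\min_w\sum_{q:\,j_q=0}n_q\,\phi(z_q;w),$$

where $w$ is a tuple of $k$ centers, of which $j_p$ are fixed at $z_p$ for each $p$ and the rest are free. The *critical value* is

$$\Gamma=\max_{\mathbf j}\ \frac1{L(\mathbf j)}\sum_{q:\,j_q\ge2}n_qG(j_q). \tag{6}$$

It depends only on $\omega$ and the cluster sizes.

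**Theorem 3.** We have

$$G(2)\,k^{s}\,\frac{n_k}{n_1}\ \le\ \Gamma\ \le\ G(2)\,k^s\Big(\frac{n_k}{n_1}+\frac{n_k}{n_2}\Big), \tag{7}$$

with equality on the left when $k=2$. Here $G(2)=\frac14$ for $\omega\le2$, and $G(2)=\frac12-2^{-\omega}$ for $\omega\ge2$.

*Proof.* The allocation $(0,1,\dots,1,2)$ has $L=n_1k^{-s}$, which gives the lower bound. For $k=2$ the only other allocation is $(2,0)$, and its ratio is no larger.

For a general allocation put $m=\sum_q\max(j_q-1,0)$ and $\nu=n_1n_2/(n_1+n_2)$. The vertices with $j_q=0$ outnumber the free centers by $m$. Assign each of these vertices to a nearest center.

A vertex assigned to a fixed center has weighted squared distance $n_q\ge\nu$ from it. Suppose $l\ge1$ vertices are assigned to one free center. By iv), their weighted squared distances total at least $\sum_{p<q}n_pn_q/\sum_qn_q$, the sums being over those vertices. This is at least $(l-1)\nu$, because $n_pn_q\ge\nu(n_p+n_q)$. Therefore, by i),

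$$L(\mathbf j)\ge k^{-s}m\nu. \tag{8}$$

The sum in (6) is at most $mn_kG(2)$, and the upper bound follows. (Q.E.D.)

The two bounds in (7) differ by a factor of at most 2, and they agree asymptotically when $n_1/n_2\to0$.

## 3. Optimal Fuzzy Partitions Above and Below the Critical Value

Fix $0<\delta<\frac12$, and put

$$B=\alpha^2/k^s,\qquad \kappa=\alpha^{1-2\beta}.$$

The symbol $o(1)$ denotes a quantity bounded in magnitude by a function of $B,\omega,\delta$ alone which tends to 0 as $B\to\infty$. Constants in $O(\cdot)$ and $\asymp$, and the meaning of "$B$ large", depend only on $\omega$ and $\delta$. Thus every estimate is uniform in $k$, the sizes, the dimension and the data.

The worst-case error will be expressed through

$$r_q=\frac{2^{-\beta}\kappa}{n_q}\Bigg(\sum_{\substack{p\le p'\\p,p'\ne q}}n_pn_{p'}\Bigg)^{1/2},\qquad \lambda=\max_q\Big(1-\frac1{n_q}+r_q\Big),$$

$$\Delta(\alpha)=(k-1)\Big(\frac\lambda\alpha\Big)^{2/s}. \tag{9}$$

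The square root lies between $(n-n_q)/\sqrt2$ and $n-n_q$. Since $n_k\ge 2$ and $n_1\le n/2$, it follows that

$$\lambda\ge\tfrac12,\qquad \lambda\asymp1+\kappa n/n_1. \tag{10}$$

We also record the identity

$$k\kappa=k^{-s/2}B^{1/2-\beta}. \tag{11}$$

If $\alpha^2\ge\Gamma$, then (7) and (11) give

$$n_k\le4n_1B,\qquad \kappa n/n_1\le4B^{1/2-1/s}. \tag{12}$$

The main theorem rests on three preliminary results. The first uses an exchange of centers, a device familiar from local search for $k$-means [11]. Here all misplaced centers are exchanged at once.

**Theorem 4.** Let $\alpha^2\ge(1+\delta)\Gamma$, let $B$ be large, and put $t=1/\log B$. In any optimal pair the centers can be labeled so that, for each $q$, $v_q$ is the only center at distance less than $t\alpha$ from $X_q$, and $M_q\le t^3B$.

*Proof.* Let $j_q$ count the centers at distance less than $t\alpha$ from $X_q$. No center is counted twice. Put $T=t^3n_1B$, and divide the indices into four classes:

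- $Q_0$: those with $j_q=0$;
- $Q_1$: those with $j_q=1$ and $M_q>\max(4,T/n_q)$;
- $Q_2$: those with $j_q\ge2$;
- $Q_*$: the rest.

Since $\sum j_q\le k$, we have $|Q_2|\le|Q_0|$. Hence $l=k-|Q_*|$ satisfies $l\le2(|Q_0|+|Q_1|)$.

Suppose $l>0$. Keep the center counted for each $q\in Q_*$, and replace the other $l$ centers by the centroids $c_q$, $q\notin Q_*$. The new cost of each $X_q$ with $q\notin Q_*$ is at most $W_q$. We show that $F$ decreases.

*The classes $Q_0$ and $Q_2$.* Let $S=\sum_{q\in Q_0}\Phi_q$. On these clusters $\phi\ge t^2B$ by i). Consequently

$$S\ge|Q_0|\,t^2n_1B,\qquad \sum_{q\in Q_0}W_q\le \frac{S}{2t^2B}. \tag{13}$$

If $Q_2$ is nonempty, then $\mathbf j$ is an allocation, and we claim that

$$S\ge(1-t)^2\alpha^2L(\mathbf j). \tag{14}$$

For $q\in Q_0$, choose $x_q\in X_q$ minimizing $\phi$, and put $a_{iq}=n_qu_i(x_q)^\omega>0$. Then

$$S\ge\sum_i\sum_{q\in Q_0}a_{iq}\|x_q-v_i\|^2.$$

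If $v_i$ is counted for $X_p$, put $w_i=z_p$. In this case $\|x_q-v_i\|\ge(1-t)\alpha$ for all $q\in Q_0$. If $v_i$ is not counted for any cluster, let $w_i$ be the mean of the $z_q$, $q\in Q_0$, with weights $a_{iq}$. In this case apply iv), noting that the $x_q$ are at least $\alpha$ apart. In both cases

$$\sum_{q\in Q_0}a_{iq}\|x_q-v_i\|^2\ge(1-t)^2\alpha^2\sum_{q\in Q_0}a_{iq}\|z_q-w_i\|^2.$$

Summing over $i$ gives $S\ge(1-t)^2\alpha^2\sum_{Q_0}n_q\phi(z_q;w)$, and (14) follows.

Now apply Lemma 1 with $R=t\alpha$. Then $\xi=(4/(t^2B))^{1/s}$, which is $o(t^3)$. For $q\in Q_2$ we have $W_q\le2n_qG(j_q)$. By (6) and (14),

$$\sum_{Q_2}(W_q-\Phi_q)\le(1+2\sigma\xi)\,\Gamma L(\mathbf j)\le\frac{1+o(1)}{1+\delta}\,S.$$

Together with (13), this shows that the combined cost of $Q_0$ and $Q_2$ falls by at least

$$\Big(\frac\delta{1+\delta}-o(1)\Big)S\ \ge\ |Q_0|\,T.$$

This bound also holds when $Q_2$ is empty.

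*The class $Q_1$.* By (5), $\Phi_q\ge n_qM_q/4$, while $W_q\le n_qM_q/8$. The cost of each such cluster falls by at least $T/8$. The total decrease outside $Q_*$ is therefore at least $lT/16$.

*The class $Q_*$.* Here $M_q\le\max(4,T/n_q)\le t^3B$. Each deleted center is at least $t\alpha$ from $X_q$. By (3), the deleted centers have total membership at most

$$\theta_q=\frac lk\Big(\frac{M_q}{t^2B}\Big)^{1/s}\le t^{1/s}$$

at each point of $X_q$. By ii), the cost of $X_q$ rises by at most $2s\,\theta_qn_qM_q$.

If $M_q\le4$, then (12) gives $\theta_qn_qM_q\le16(l/k)\,\xi n_1B$. Otherwise $n_qM_q\le T$, and $\theta_qn_qM_q\le(l/k)\,t^{1/s}T$. Both bounds are $o(lT/k)$, so the total increase on $Q_*$ is $o(lT)$.

Thus $F$ decreases, contrary to optimality. Hence $l=0$ and every index lies in $Q_*$. (Q.E.D.)

We next locate the centers. Put

$$f(z)=\frac z{\|z\|^{2\beta}},\qquad \mu_p=\sum_{x\in X_p}\|x-c_p\|^{2\beta}.$$

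**Theorem 5.** Under the hypotheses and labeling of Theorem 4,

$$v_q=c_q+\frac1{n_q}\sum_{p\ne q}\mu_p\,f(c_p-c_q)+o(\lambda), \tag{15}$$

and for $x\in X_q$,

$$1-u_q(x)=(1+o(1))\sum_{p\ne q}\Big(\frac{\|x-v_q\|}{\|c_p-c_q\|}\Big)^{2/s}. \tag{16}$$

*Proof.* Theorem 4 and (3) give $1-u_q\le t^{1/s}$ on $X_q$. Hence $D_q=(1+o(1))\phi\le2t^3B$ there. Since $c_q$ lies in the convex hull of $X_q$,

$$d_q:=\|v_q-c_q\|\le(2t^3B)^{1/2}=o(\alpha). \tag{17}$$

Also $\|c_p-c_q\|\ge\alpha-2$. For $x\in X_q$ and $p\ne q$ we thus have $D_p(x)=(1+o(1))\|c_p-c_q\|^2$, and (16) follows from (3).

Put $Z_p=\sum_{x\in X_p}\phi(x)^\beta$ and $Z=\sum_pZ_p$. For $x\in X_p$ with $p\ne q$, (3) and (17) give

$$u_q(x)^\omega(x-v_q)=\phi(x)^\beta f(x-v_q)=\phi(x)^\beta\big(f(c_p-c_q)+o(\kappa)\big).$$

The last step uses the bound $O(\alpha^{-2\beta})$ for the derivative of $f$ on $\|z\|\ge\alpha/2$. On $X_q$ itself, $u_q^\omega=1+o(1)$ and $\|x-c_q\|\le1$. Substitution in (4) yields

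$$v_q-c_q=\frac1{n_q}\sum_{p\ne q}Z_p\,f(c_p-c_q)+o\Big(1+\frac{\kappa Z}{n_q}\Big). \tag{18}$$

In particular $d_q\le\zeta+2\kappa Z/n_q$ for some $\zeta=o(1)$ independent of $q$. So for each $q$, either $d_q\le2\zeta$ or $n_qd_q\le4\kappa Z$. By (17) and (11),

$$H:=\sum_qn_qd_q^{2\beta}\le(2\zeta)^{2\beta}n+4k\kappa Z\,(2t^3B)^{\beta-1/2}=o(n+Z).$$

On the other hand, $Z\le\sum_qn_q(1+d_q)^{2\beta}=O(n+H)$. Therefore

$$Z=O(n),\qquad H=o(n). \tag{19}$$

For $x\in X_p$ we have $\phi(x)^\beta=(1+o(1))\|x-v_p\|^{2\beta}$, and

$$\|x-v_p\|^{2\beta}=\|x-c_p\|^{2\beta}+O(d_p+d_p^{2\beta}).$$

Hölder's inequality and (19) give $\sum_pn_pd_p=o(n)$. Hence $\sum_p|Z_p-\mu_p|=o(n)$. We may therefore replace $Z_p$ by $\mu_p$ in (18), with total remainder $o(1+\kappa n/n_1)$. By (10) this is $o(\lambda)$. (Q.E.D.)

**Theorem 6.** Under the hypotheses of Theorem 4, the optimal pair is unique up to labeling.

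*Proof.* Let $v$ and $v+h$ be optimal, both labeled as in Theorem 4. By convexity, (17) and the bound $H=o(n)$ hold along the segment joining them. Along that segment we therefore have $u_q=1-o(1)$ on $X_q$, and $Z=O(n)$. By (3) and (12),

$$\sum_{x\notin X_i}u_i(x)^\omega=O(n\alpha^{-2\beta})=O(n_1B^{-1/s})=o(n_1). \tag{20}$$

Let primes denote derivatives along the segment. Put $y_i=D_i'/D_i$ and $\bar y=\sum_iu_iy_i$. Where $\phi(x)>0$, differentiation gives

$$\phi'=\sum_iu_i^\omega D_i',\qquad \phi''=2\sum_iu_i^\omega\|h_i\|^2-\beta\phi\sum_iu_i(y_i-\bar y)^2.$$

For $x\in X_q$, the last sum is at most

$$\sum_{i\neq q}u_i(y_i-y_q)^2\le2\sum_{i\ne q}u_iy_i^2+2(1-u_q)y_q^2.$$

Also $\phi y_i^2\le4u_i^s\|h_i\|^2$ by (3). Hence

$$\phi''\ge(2-o(1))\|h_q\|^2-8\beta\sum_{i\ne q}u_i^\omega\|h_i\|^2.$$

If $\phi(x)$ vanishes on the whole segment, then $h_q=0$ and this inequality is trivial. Otherwise $\phi(x)$ vanishes at no more than one point of the segment, and $\phi'$ is continuous there.

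Summing over $x$ and using (20), we find that $F$ is continuously differentiable, with $F''\ge\sum_qn_q\|h_q\|^2$ outside a finite set. If $h\ne0$, then $F$ is strictly convex on a segment whose endpoints are both minima, which is impossible. So $h=0$. The centers are distinct, and they determine the memberships. (Q.E.D.)

We can now state the sharp form of Dunn's theorem.

**Theorem 7.** Let $\omega>1$ and $0<\delta<\frac12$. There is a number $B_0=B_0(\omega,\delta)$ with the following property. Let $k\ge2$, let the sizes be arbitrary with $n_k\ge2$, and suppose $\alpha^2\ge B_0k^{\omega-1}$.

a. If $\alpha^2\ge(1+\delta)\Gamma$, then every data set satisfying (2) has a unique optimal fuzzy partition up to labeling, and

$$(1-\delta)\,\Delta(\alpha)\le E(\alpha)\le(1+\delta)\,\Delta(\alpha).$$

b. If $\alpha^2\le(1-\delta)\Gamma$, then there is a data set satisfying (2) on which every optimal fuzzy partition has error greater than $\frac12-\delta$.

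*Proof.* Uniqueness is Theorem 6.

*Upper bound in a.* We claim that $d_q\le r_q+o(\lambda)$. If $s<1$, then $\mu_p\le n_p$, (12) and (15) give $d_q=o(1)$. So let $s\ge1$, which means $\beta\le2$.

On $X_p$ put $y(x)=\|x-c_p\|^2$, and let $V$ be its mean. The number $y(x)+V$ is the mean squared distance from $x$ to the points of $X_p$, so $y\le1-V$. The mean of $y^2$ is then at most $V(1-V)\le\frac14$. By Jensen's inequality,

$$\mu_p\le2^{-\beta}n_p.$$

Next, suppose that $\|z\|$, $\|z'\|$ and $\|z-z'\|$ are all at least 1. Then

$$2\langle z,z'\rangle\le\|z\|^2+\|z'\|^2-1\le\|z\|^2\|z'\|^2.$$

Hence $\langle f(z),f(z')\rangle\le\frac12$, and also $\|f(z)\|\le1$. Applying this to the vectors $(c_p-c_q)/(\alpha-2)$ gives

$$\Big\|\sum_{p\ne q}\mu_pf(c_p-c_q)\Big\|\le(\alpha-2)^{1-2\beta}\Bigg(\sum_{\substack{p\le p'\\p,p'\ne q}}\mu_p\mu_{p'}\Bigg)^{1/2}\le(1+o(1))\,n_qr_q.$$

The claim now follows from (15). Thus $\|x-v_q\|\le(1+o(1))\lambda$ on $X_q$, and (16) gives $E\le(1+o(1))\Delta$.

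*Lower bound in a.* Choose $q$ attaining the maximum that defines $\lambda$. Place the centroids at $c_p=(\alpha+2)z_p$. For $p\ne q$, let $X_p$ be the vertex set of a unit regular simplex with $n_p$ vertices. Then

$$\mu_p=n_p\big(\tfrac12(1-1/n_p)\big)^\beta=2^{-\beta}n_p+O(1).$$

The unit vectors $z_p-z_q$ have mutual inner products $\frac12$. Therefore the vector $n_q^{-1}\sum_{p\ne q}\mu_pf(c_p-c_q)$ has length $(1+o(1))r_q+O(k\kappa)$. By (11), this is $r_q+o(\lambda)$.

Let $e$ be a unit vector in its direction, chosen arbitrarily if the vector is zero. Form $X_q$ from one point $x_0=c_q-(1-1/n_q)e$ and $n_q-1$ points at $c_q+e/n_q$. Then (2) holds, and (15) gives $\|x_0-v_q\|=(1+o(1))\lambda$. By (16),

$$1-u_q(x_0)=(1+o(1))\Delta.$$

Any other labeling has error $1-o(1)$, so $E\ge(1-o(1))\Delta$.

*Part b.* Let $\mathbf j$ attain the maximum in (6), and let $w$ attain $L=L(\mathbf j)$. Put

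$$Q_2=\{q:j_q\ge2\},\qquad K=\sum_{q\in Q_2}n_qG(j_q)=\Gamma L.$$

Again place the centroids at $c_q=(\alpha+2)z_q$. For $q\in Q_2$, take $X_q$ and $j_q$ centers from the converse part of Theorem 2. For the other $q$, put all points of $X_q$ at $c_q$, together with one center if $j_q=1$. For each free center $w_i$, put a center at $(\alpha+2)w_i$.

These data satisfy (2). If $j_q=0$, then the cost of $X_q$ is at most $(\alpha+3)^2n_q\phi(z_q;w)$. Hence

$$\min F\le\sum_{Q_2}W_q-K+\tfrac12|Q_2|+(\alpha+3)^2L.$$

By (8), with $\nu\ge\frac12$ and $\Gamma\ge\alpha^2$, we have $|Q_2|\le2k^sL\le2K/B$. Also $(\alpha+3)^2L\le(1-\delta+o(1))K$. Thus

$$\min F\le\sum_{Q_2}W_q-(\delta-o(1))K. \tag{21}$$

Suppose that some optimal pair has error at most $\frac12-\delta$, and label it accordingly. By (3), for $x\in X_q$ and $p\ne q$,

$$\|x-v_q\|\le\gamma\|x-v_p\|,\qquad\text{where }\ \gamma=\Big(\frac{1-2\delta}{1+2\delta}\Big)^{s/2}<1.$$

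It follows that $\|v_p-v_q\|\le2\|x-v_p\|$. For $y\in X_p$, the same inequality with $p$ and $q$ exchanged gives

$$\|y-v_p\|\le\gamma\big(\|y-v_p\|+2\|x-v_p\|\big).$$

Therefore

$$\alpha\le\|x-v_p\|+\|y-v_p\|\le\frac{1+\gamma}{1-\gamma}\,\|x-v_p\|.$$

So Lemma 1 applies to every cluster with $j=1$ and $R=\alpha(1-\gamma)/(1+\gamma)$, and it gives $\Phi_q\ge(1-o(1))W_q$. Since $\sum_{Q_2}W_q\le2K$, we obtain

$$\min F\ge\sum_{Q_2}W_q-o(K).$$

This contradicts (21) for large $B$. (Q.E.D.)

Let $A(\epsilon)=\inf\{\alpha:E(\alpha)\le\epsilon\}$ be the separation needed to guarantee error $\epsilon$. Let $a_\epsilon$ be the unique solution of $\Delta(a_\epsilon)=\epsilon$.

**Corollary.** Fix $\omega>1$. As $\epsilon\to0$, uniformly in $k\ge2$ and in the sizes with $n_k\ge2$,

$$\frac{A(\epsilon)}{\max(\sqrt\Gamma,\ a_\epsilon)}\to1.$$

In particular, for $\epsilon\le\epsilon_0(\omega)$ and with constants depending only on $\omega$,

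$$A(\epsilon)^2\asymp\max\left\{k^s\frac{n_k}{n_1},\ \ \Big(\frac k\epsilon\Big)^s,\ \ \Big[\frac n{n_1}\Big(\frac k\epsilon\Big)^{s/2}\Big]^{s/\omega}\right\}. \tag{22}$$

The third term can be omitted when $\omega\le3$, and cannot in general be omitted when $\omega>3$.

*Proof.* Put $a=\max(\sqrt\Gamma,a_\epsilon)$. By (10), $a^2/k^s\ge\frac14(2\epsilon)^{-s}$, which tends to infinity. Since $\lambda$ is nonincreasing in $\alpha$, we have $\Delta(b\alpha)\le b^{-2/s}\Delta(\alpha)$ for $b\ge1$.

Fix $c>1$. Take $\delta$ small in terms of $c$ and $\omega$, and then take $\epsilon$ small. Theorem 7a gives

$$E(ca)\le(1+\delta)c^{-2/s}\epsilon<\epsilon.$$

If $\sqrt\Gamma\ge a/c$, then Theorem 7b gives $E(a/c^2)>\epsilon$. Otherwise $a=a_\epsilon$, and Theorem 7a gives

$$E(a/c^2)\ge E(a/\sqrt c)\ge(1-\delta)c^{1/s}\epsilon>\epsilon.$$

Thus $a/c^2\le A(\epsilon)\le ca$, which proves the limit. Formula (22) follows from (7), (9) and (10).

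Write $k^sb$ for the larger of the first two terms in (22). The third term is at most $(k^{1+s/2}b^{3/2})^{1/\beta}$. This is at most $k^sb$ when $\beta\ge\frac32$, that is, when $\omega\le3$. For $\omega>3$, take $k=2$ and $n_2/n_1\asymp\epsilon^{-s}$. The first two terms then have order $\epsilon^{-s}$, while the third has the larger order $\epsilon^{-3s/(2\beta)}$. (Q.E.D.)

The Corollary replaces the sufficient condition $\alpha^2\gtrsim n(k/\epsilon)^\omega$ of [1] by one that is asymptotically necessary and sufficient. The first term of (22) keeps a large cluster from taking the center of a small one. The second limits the membership given to distant centers. The third, needed only for $\omega>3$, limits how far the center of a small cluster is pulled toward the others.
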